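# Cheapest control sets for epidemics on directed networks: an $O(1+\log\Gamma)$ approximation and nearly matching Unique Games hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Susceptible–Infected–Susceptible (SIS) network model, decentralised adaptive gains on a subset of the nodes eliminate the disease, with positive and finite limiting gains, exactly when the uncontrolled block of the linearised dynamics is Hurwitz. Walsh, Ye, Anderson and Sun proved this and left open how to find a smallest such subset efficiently. We study their question on weighted directed networks with arbitrary node costs. For a valid subset, let $\Gamma$ be the least condition number of a diagonal Lyapunov matrix for its uncontrolled block. We give a deterministic polynomial-time algorithm whose output meets the Hurwitz condition exactly and costs at most $(1+\epsilon)(4+8\lceil\log_4\Gamma\rceil)$ times as much as any valid subset with condition number $\Gamma$. Conversely, assuming the Unique Games Conjecture, for every large fixed $\Gamma$ it is NP-hard to beat a factor of order $\log\Gamma/(\log\log\Gamma)^3$. If the size of outbreaks among the uncontrolled nodes must also stay below a given bound, we obtain a factor logarithmic in that bound on every directed network.

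## 1. Introduction

Interventions against an epidemic are expensive, so it matters how few populations must take part in them. For the networked SIS model [1], Walsh, Ye, Anderson and Sun [2] introduced adaptive gains that each population updates from its own prevalence. They showed that a set of controlled nodes succeeds if and only if the uncontrolled subnetwork is strictly below its epidemic threshold. Their procedure for choosing the set enumerates cycles and has no guarantee on size. They named minimising the set and reducing the computation as two open challenges.

When rates can be adjusted continuously at posynomial cost, geometric programming finds the best allocation, even on directed networks [3]. Choosing a subset is NP-hard [4], and the literature on it concerns mostly symmetric matrices. For undirected graphs, Saha, Adiga, Prakash and Vullikanti [5] come within $O(\log n)$ of the least cost, provided the threshold may be exceeded by a fixed factor $1+\epsilon$. Submodular methods [6] and heuristics based on random forests [7] are also available. Exceeding the threshold is not acceptable in the setting of [2], since the disease then persists.

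For directed networks, known results concern special cases. The problem contains directed feedback vertex set, which has an $O(\log n\log\log n)$ approximation [8, 9]. Every constant factor for that case is NP-hard under the Unique Games Conjecture [10], and unconditionally by a recent preprint [11]. We know of no published nontrivial guarantee for general weighted directed networks.

This paper identifies a quantity that governs the difficulty. Every Hurwitz Metzler matrix has a diagonal Lyapunov matrix. Let $\Gamma$ be the least condition number of such a matrix for the uncontrolled block. It equals $1$ when transmission is symmetric, and $\sqrt\Gamma$ bounds the transient amplification of infection among the uncontrolled nodes. We prove two results.

* A polynomial-time algorithm meets the exact threshold at a cost within $O(1+\log\Gamma)$ of every valid set with condition number $\Gamma$ (Theorem 2). The factor has no other dependence on the number of nodes, the rates or the stability margin.
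* Under the Unique Games Conjecture, this dependence on $\Gamma$ is optimal up to a factor $O((\log\log\Gamma)^3)$ (Theorem 3).

As in [2], the selection is centralised and uses the network parameters, while the controllers remain decentralised.

Section 2 states the problem. Section 3 gives the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

### 1.1. Notation

The symbols $\ge$ and $>$ are entrywise, and $\succeq$ is the semidefinite order. We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The principal submatrix of $A$ indexed by $\mathcal U$ is $A_{\mathcal U}$. For a vector $c$, let $c(\mathcal C)=\sum_{i\in\mathcal C}c_i$.

### 1.2. M-matrices

A *Z-matrix* has nonpositive off-diagonal entries. We use the following facts [12, Ch. 6]. For a Z-matrix $A$, these are equivalent:

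* $-A$ is Hurwitz;
* $A^{-1}$ exists and is nonnegative;
* $Av>0$ for some $v>0$.

Such an $A$ is a *nonsingular M-matrix*, and it satisfies $(A^{-1})_{ii}\ge1/a_{ii}$. The property passes to principal submatrices and to entrywise larger Z-matrices. If a symmetric Z-matrix $X$ satisfies $Xv\ge\lambda v$ for some $v>0$, then $X\succeq\lambda I$.

## 2. SIS Network Model and Problem Motivation

### 2.1. Partial Network Control

Let $\mathcal V=\{1,\dots,n\}$. The recovery rates form a diagonal matrix $D=\operatorname{diag}(d_i)$, and the infection rates form a matrix $B=(b_{ij})\ge0$. With controlled nodes $\mathcal C\subseteq\mathcal V$, the infection rate controller of [2] gives

$$\dot x_i=-d_ix_i+(1-x_i)g_i\sum_jb_{ij}x_j,\qquad \dot g_i=-\alpha_ix_i^pg_i,\qquad g_i(0)=1.\tag{1}$$

Here $p$ is a positive integer, $\alpha_i>0$ on $\mathcal C$, and $\alpha_i=0$ on $\mathcal U=\mathcal V\setminus\mathcal C$.

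**Assumption 1.** All $d_i$ are positive, $B$ is irreducible, and $\rho(D^{-1}B)>1$.

Put $L=D-B$. Call $\mathcal C$ *suitable* if $-L_{\mathcal U}$ is Hurwitz or $\mathcal U$ is empty. Under Assumption 1, every suitable set is nonempty.

**Theorem 1** ([2, Theorems 2 and 4]). *Under Assumption 1, $\mathcal C$ is suitable if and only if, for every $x(0)\in[0,1]^n$, the solution of (1) has $x(t)\to0$ and all gains have positive limits.*

The same sets are the ones that work for recovery rate control [2, Theorems 3 and 5].

### 2.2. Problem Motivation

The selection procedure of [2] can be far from optimal. Take a path with $d_i=1$, $b_{i,i+1}=b_{i+1,i}=0.4$ and one self-loop $b_{11}=2$. Then $\{1\}$ is suitable. The procedure, however, keeps adding nodes until the gains of the surviving cycles sum to less than one. After node 1 is removed there are $n-2$ cycles, each of gain $0.16$, so it adds at least $(n-8)/2$ more nodes.

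**Problem 1.** Given rational $D$ and $B$ satisfying Assumption 1, and rational costs $c_i>0$, find a suitable set of least cost.

The *condition number* of a suitable set is

$$\Gamma(\mathcal C)=\min\{\Gamma:\ PL_{\mathcal U}+L_{\mathcal U}^\top P\succeq0\text{ for some diagonal }P\text{ with }I\preceq P\preceq\Gamma I\},$$

with $\Gamma(\mathcal V)=1$. The Lyapunov function $x^\top Px$ shows that $\|e^{-tL_{\mathcal U}}\|\le\sqrt{\Gamma(\mathcal C)}$ for $t\ge0$. A classical construction shows that $\Gamma(\mathcal C)$ is finite.

**Lemma 1.** *Suppose $u,v>0$ satisfy $L_{\mathcal U}v>0$ and $L_{\mathcal U}^\top u>0$. Then $\mathcal C$ is suitable and $\Gamma(\mathcal C)\le\max_i(u_i/v_i)/\min_i(u_i/v_i)$.*

*Proof.* Let $P_0=\operatorname{diag}(u_i/v_i)$. The symmetric Z-matrix $X_0=P_0L_{\mathcal U}+L_{\mathcal U}^\top P_0$ satisfies

$$X_0v=P_0L_{\mathcal U}v+L_{\mathcal U}^\top u>0.\tag{2}$$

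Both claims follow from Section 1.2. ∎

## 3. Selecting the Controlled Nodes

The algorithm gives each node a large auxiliary recovery gain and then lowers the gains. The process ends either with gains that can be converted into a cheap suitable set, or with a linear inequality that every well-conditioned suitable set must satisfy. This alternative follows the round-or-cut scheme of [13]. We combine the inequalities by multiplicative weights [14].

### 3.1. From Gains to Node Sets

Let $A$ be a Z-matrix indexed by $\mathcal W\subseteq\mathcal V$. Let $T=\operatorname{diag}(t_i)$, with all $t_i>0$, be such that $A+T$ is a nonsingular M-matrix. Define

$$Y=(A+T)^{-1},\qquad S=T^{1/2}YT^{1/2}\ge0.$$

We call $S$ the *sensitivity matrix* of $(A,T)$. We will use two rank-one formulas. Deleting row and column $i$ changes the inverse, padded with zeros, to

$$Y-\frac{Ye_ie_i^\top Y}{Y_{ii}}.\tag{3}$$

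If $0<\delta\le1$ and $\delta S_{ii}<1$, replacing $t_i$ by $(1-\delta)t_i$ changes the inverse to

$$Y+\frac{\delta t_i}{1-\delta S_{ii}}\,Ye_ie_i^\top Y.\tag{4}$$

This matrix is nonnegative, so both operations leave a nonsingular M-matrix.

The next lemma treats $S_{ii}$ as the probability of controlling node $i$. It adapts the sequential sampling of determinantal processes [15], such as the forest roots used in [7], to matrices $S$ that need not define a probability law.

**Lemma 2.** *Given $\mathcal F\subseteq\mathcal W$, one can find in polynomial time a set $\mathcal R\subseteq\mathcal F$ with $c(\mathcal R)\le\sum_{i\in\mathcal F}c_iS_{ii}$ and the following property. Deleting $\mathcal R$ from $A+T$, and setting $t_i=0$ on $\mathcal F\setminus\mathcal R$, leaves a nonsingular M-matrix.*

*Proof.* We use induction on $|\mathcal F|$. Fix $i\in\mathcal F$ and put

$$s=S_{ii},\qquad \Phi=\sum_{j\in\mathcal F\setminus\{i\}}c_jt_jY_{jj},\qquad Q=\sum_{j\in\mathcal F\setminus\{i\}}c_jt_j\frac{Y_{ji}Y_{ij}}{Y_{ii}}\ge0.$$

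If we delete $i$, then (3) and the induction hypothesis give total cost at most $\Phi_1=c_i+\Phi-Q$. When $s\ge1$, this is at most $sc_i+\Phi$.

When $s<1$, we may instead set $t_i=0$. By (4), the total cost is then at most $\Phi_0=\Phi+sQ/(1-s)$. Since $s\Phi_1+(1-s)\Phi_0=sc_i+\Phi$, the option with the smaller bound suffices. ∎

**Lemma 3.** *For $\mathcal C\subseteq\mathcal W$, let $\bar S$ be the sensitivity matrix of $(A_{\mathcal W\setminus\mathcal C},T_{\mathcal W\setminus\mathcal C})$, padded with zeros. For every $m\ge1$,*

$$S^m-\bar S^m\le\sum_{i\in\mathcal C}\frac1{S_{ii}}\sum_{s=1}^mS^se_ie_i^\top S^{m+1-s}.$$

*Proof.* Write $A+T=\lambda I-F$ with $F\ge0$ and $\rho(F)<\lambda$. The series $Y=\sum_{l\ge0}F^l/\lambda^{l+1}$ expresses each entry of $Y$ as a sum of nonnegative weights of walks. Deleting $\mathcal C$ removes exactly the walks that visit $\mathcal C$. By (3), the walks that visit $i$ contribute $Ye_ie_i^\top Y/Y_{ii}$. A union bound therefore gives

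$$0\le S-\bar S\le\sum_{i\in\mathcal C}\frac{Se_ie_i^\top S}{S_{ii}}.$$

Substitute this into $S^m-\bar S^m=\sum_{s=1}^mS^{s-1}(S-\bar S)\bar S^{m-s}$ and use $0\le\bar S\le S$. ∎

### 3.2. The Selection Algorithm

Multiplying $L$ by a positive scalar changes neither suitability nor $\Gamma$, so assume that $L$ has integer entries. Let the integer $N\ge2$ bound its absolute row and column sums. Fix $\epsilon\in(0,1]$ with $1/\epsilon$ an integer. For an integer $J\ge1$, put

$$\Lambda=nN^n,\qquad \eta=\epsilon\,4^{-J}\Lambda^{-3},\qquad \tilde L=L-\eta I,\qquad \kappa=8J-4.$$

Call $\mathcal C^*$ a *$J$-competitor* if it is suitable and $\Gamma(\mathcal C^*)\le4^{J-1}$. The shift by $\eta$ lets the algorithm stop lowering a gain once it reaches $\eta$.

**Lemma 4.** *Every suitable set has condition number at most $\Lambda^4$. Moreover, let $\mathcal C^*$ be a $J$-competitor, let $\mathcal Z\subseteq\mathcal V\setminus\mathcal C^*$, and let $T$ be positive diagonal. Then the sensitivity matrix $\bar S$ of $(\tilde L_{\mathcal Z},T)$ satisfies*

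$$\|\bar S^m\|\le\sqrt{1+\epsilon}\;2^{J-1}\qquad\text{for all }m\ge1.$$

*Proof.* Let $\mathcal U\neq\emptyset$ be the complement of a suitable set, and put $v=L_{\mathcal U}^{-1}\mathbf 1$ and $u=L_{\mathcal U}^{-\top}\mathbf 1$. The determinant of $L_{\mathcal U}$ is a positive integer, and its cofactors are at most $N^{n-1}$ in modulus. Together with $(L_{\mathcal U}^{-1})_{ii}\ge1/N$, this puts all entries of $u$ and $v$ in $[\Lambda^{-1},\Lambda]$. Lemma 1 gives the first claim. We also have $P_0\preceq\Lambda^2I$. By (2), $X_0v\ge\mathbf 1\ge v/\Lambda$, so $X_0\succeq I/\Lambda$.

Now take $\mathcal U=\mathcal V\setminus\mathcal C^*$. Let $P_1$ attain $\Gamma(\mathcal C^*)$, and set $P=P_1+\epsilon\Lambda^{-2}P_0$. Then $I\preceq P\preceq(1+\epsilon)4^{J-1}I$, and

$$PL_{\mathcal U}+L_{\mathcal U}^\top P\succeq\epsilon\Lambda^{-3}I\succeq2\eta P.$$

Restricting $P$ to $\mathcal Z$ gives $P\tilde L_{\mathcal Z}+\tilde L_{\mathcal Z}^\top P\succeq0$. In particular, $\tilde L_{\mathcal Z}+T$ is a nonsingular M-matrix. If $y=\bar Sx$ and $f=T^{-1/2}y$, then

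$$y^\top Py=f^\top PTf\le f^\top P(\tilde L_{\mathcal Z}+T)f=y^\top Px.$$

By Cauchy–Schwarz, $\bar S$ is a contraction for the norm $(x^\top Px)^{1/2}$. The bounds on $P$ finish the proof. ∎

The inner routine takes a vector $q>0$ of *quotas*. It lowers the gain of any node whose sensitivity exceeds its quota, while checking the powers of $S$ against the envelope

$$\psi_m=2^{\max(m,J)}.$$

Let $\theta=\epsilon/(32J)$ and $\delta=1-(1-\theta)^2$, so that $\theta\le\delta\le2\theta$.

**Algorithm 1** (input $J$ and $q$).

1. Let $\mathcal W=\{i:q_i<1\}$, and set $t_i=t_0:=(N/\theta)^2$ for $i\in\mathcal W$. Throughout, $S$ is the current sensitivity matrix of $(\tilde L_{\mathcal W},T)$.
2. While some $i\in\mathcal W$ has $S_{ii}>q_i$ and $t_i>\eta$:
   * Replace $t_i$ by $(1-\delta)t_i$.
   * If now $\|S^m\|>\psi_m$ for some $1\le m\le2J-1$, stop and return the vector $w$ defined in (7).
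3. Apply Lemma 2 with $\mathcal F=\{i\in\mathcal W:t_i>\eta\}$, and return $\mathcal C=(\mathcal V\setminus\mathcal W)\cup\mathcal R$.

**Proposition 1.** *Algorithm 1 runs in time polynomial in the input length, $J$ and $1/\epsilon$. It returns one of the following:*

1. *a suitable set $\mathcal C$ with $c(\mathcal C)\le\sum_ic_iq_i$;*
2. *a vector $w\in[0,1]^n$, supported on $\mathcal W$, such that $\sum_iq_iw_i\le(1+\epsilon)^3\kappa$ and $w(\mathcal C^*)\ge1$ for every $J$-competitor $\mathcal C^*$.*

*Proof.* We first show that $\tilde L_{\mathcal W}+T$ is always a nonsingular M-matrix and that, at all times,

$$S_{jj}\ge(1-\delta)q_j\quad(j\in\mathcal W),\qquad \|S^m\|\le(1+\epsilon)\psi_m\quad(1\le m\le2J).\tag{5}$$

Initially $\|\tilde L_{\mathcal W}\|\le N+1\le t_0/2$. This gives the M-matrix property and $\|S\|\le2$, so $\|S^m\|\le\psi_m$ for all $m$. Also $S_{jj}\ge t_0/(t_0+N)\ge1-\delta$.

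Before any update, $\|S^m\|\le\psi_m$ holds for $m\le2J-1$. Every larger $m$ is a sum of integers in $[J,2J-1]$, so by submultiplicativity the bound holds for all $m$. Hence $S_{ii}\le\rho(S)\le2$, and (4) applies to the update of $t_i$. The new sensitivity matrix $S'$ satisfies $S'_{jj}\ge S_{jj}$ for $j\ne i$, and $S'_{ii}\ge(1-\delta)S_{ii}>(1-\delta)q_i$. Furthermore,

$$0\le S'\le S+\frac{\delta}{1-\delta S_{ii}}Se_ie_i^\top S\le S+2\delta S^2.$$

The norm is monotone on nonnegative matrices, and $\psi_{m+j}\le2^j\psi_m$. Thus, for $m\le2J$,

$$\|S'^m\|\le\sum_{j=0}^m\binom mj(2\delta)^j\psi_{m+j}\le(1+4\delta)^m\psi_m\le e^{\epsilon/2}\psi_m\le(1+\epsilon)\psi_m.$$

This proves (5).

*Case 1: the algorithm reaches Step 3.* We have $S_{ii}\le q_i$ on $\mathcal F$ and $q_i\ge1$ outside $\mathcal W$, so Lemma 2 gives the cost bound. It also shows that $\tilde L_{\mathcal U}+T'$ is a nonsingular M-matrix for some diagonal $T'\le\eta I$. Since $L_{\mathcal U}\ge\tilde L_{\mathcal U}+T'$, the set $\mathcal C$ is suitable.

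*Case 2: the algorithm stops with $\|S^m\|>\psi_m$.* Choose $f$ with $\|S^mf\|>\psi_m\|f\|$. As $S\ge0$, we may replace $f$ by its entrywise absolute value. Put $h=S^mf\ge0$ and

$$\sigma=h^\top S^mf=\|h\|^2>\psi_m\|h\|\|f\|.\tag{6}$$

Set $w_i=0$ outside $\mathcal W$. For $i\in\mathcal W$, define

$$z_i=\frac1{\sigma S_{ii}}\sum_{s=1}^m(h^\top S^se_i)(e_i^\top S^{m+1-s}f),\qquad w_i=\min\{1,\,2(1+\epsilon)z_i\}.\tag{7}$$

By (5) and (6),

$$\sum_{i\in\mathcal W}S_{ii}z_i=\frac{m\,h^\top S^{m+1}f}{\sigma}\le2(1+\epsilon)m.$$

The first inequality in (5) then yields

$$\sum_iq_iw_i\le\frac{4(1+\epsilon)^2m}{1-\delta}\le(1+\epsilon)^3\kappa.$$

Let $\mathcal C^*$ be a $J$-competitor. Apply Lemma 3 to $\mathcal C^*\cap\mathcal W$, and Lemma 4 to $\mathcal Z=\mathcal W\setminus\mathcal C^*$. Using (6) and $\psi_m\ge2^J$, we get

$$\sum_{i\in\mathcal C^*\cap\mathcal W}z_i\ge1-\frac{h^\top\bar S^mf}{\sigma}\ge1-\frac{\sqrt{1+\epsilon}}2\ge\frac1{2(1+\epsilon)}.$$

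Hence $w(\mathcal C^*)\ge1$.

*Running time.* Each gain is lowered at most $1+\delta^{-1}\ln(t_0/\eta)$ times. Every $t_i$ is therefore the square of a rational of polynomial length, and $S$ is rational of polynomial length. Symmetric Gaussian elimination on $\psi_m^2I-(S^m)^\top S^m$ performs the norm test exactly, and it supplies a rational $f$ when the test fails. The resulting polynomial bound on the length of $w$ does not depend on $q$. ∎

The outer routine raises the quotas of the nodes to which $w$ gives weight.

**Algorithm 2.** Record the set $\mathcal V$. Then do the following for each $J\le1+\lceil2\log_2\Lambda\rceil$ and each budget $\Theta=(1+\epsilon)^l\min_ic_i$, where $l=0,1,\dots$ and $\Theta\le c(\mathcal V)$.

1. Set $y=\mathbf 1$.
2. Repeat at most $n^2/\epsilon^3$ times:
   * Run Algorithm 1 with $q_i=\dfrac{\Theta}{c_i}\Big(\dfrac{y_i}{y(\mathcal V)}+\dfrac{\epsilon}{n}\Big)$.
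   * If it returns a set, record the set and go to the next pair $(J,\Theta)$.
   * Otherwise replace each $y_i$ by $(1+\xi_i)y_i$, where $\xi_i=\epsilon^2\Theta w_i/(nc_i)$.

Return the cheapest recorded set.

**Theorem 2.** *For every instance of Problem 1 and every $\epsilon\in(0,1]$, one can compute deterministically, in time polynomial in the input length and $1/\epsilon$, a suitable set $\mathcal C$ such that*

$$c(\mathcal C)\le(1+\epsilon)\big(4+8\lceil\log_4\Gamma(\mathcal C^*)\rceil\big)\,c(\mathcal C^*)\qquad\text{for every suitable }\mathcal C^*.$$

*Proof.* By Proposition 1, Algorithm 2 returns a suitable set. It makes polynomially many calls, and each call adds polynomially many bits to $y$. So it runs in polynomial time.

Fix a suitable $\mathcal C^*$. Put $c^*=c(\mathcal C^*)$ and $J=1+\lceil\log_4\Gamma(\mathcal C^*)\rceil$. By Lemma 4 this $J$ is tried, and $\kappa=4+8\lceil\log_4\Gamma(\mathcal C^*)\rceil$. We claim that the output costs at most $(1+\epsilon)^7\kappa c^*$. This is clear if $c(\mathcal V)\le(1+\epsilon)^6\kappa c^*$. Otherwise the algorithm tries a budget with

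$$(1+\epsilon)^5\kappa c^*\le\Theta\le(1+\epsilon)^6\kappa c^*.$$

Consider a call for this pair that returns a vector $w$. If $w_i>0$ then $q_i<1$, which forces $\xi_i\le\epsilon$. Thus $\sum_{i\in\mathcal C^*}(c_i/c^*)\ln y_i$ increases by at least

$$\sum_{i\in\mathcal C^*}\frac{c_i\xi_i}{(1+\epsilon)c^*}\ge\frac{\epsilon^2\Theta}{n(1+\epsilon)c^*}\ge\frac{\epsilon^2}n(1+\epsilon)^4\kappa.$$

In the same call, $\ln y(\mathcal V)$ increases by at most

$$\sum_i\frac{\xi_iy_i}{y(\mathcal V)}\le\frac{\epsilon^2}n\sum_iq_iw_i\le\frac{\epsilon^2}n(1+\epsilon)^3\kappa.$$

The first quantity starts at $0$ and never exceeds the second, which starts at $\ln n$. So at most $n\ln n/(\kappa\epsilon^3)<n^2/\epsilon^3$ calls return a vector. Some call therefore returns a set, of cost at most $\sum_ic_iq_i=(1+\epsilon)\Theta$. This proves the claim.

To obtain the stated factor, run the algorithm with $1/\lceil14/\epsilon\rceil$ in place of $\epsilon$. ∎

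**Remark 1.** The algorithm is not told $\Gamma$, and $\mathcal C^*$ need not be optimal. One well-conditioned set of nearly least cost is enough for a good guarantee. For symmetric $B$, every suitable set has $\Gamma=1$. △

### 3.3. Bounded Outbreak Size

In a directed network, $\Gamma$ can be exponential in $n$. A stable uncontrolled block may then amplify a few cases enormously before they die out, and a planner would wish to exclude such designs. For a suitable set, let

$$Z(\mathcal C)=\mathbf 1^\top L_{\mathcal U}^{-1}\mathbf 1.$$

If the controlled nodes are held free of infection, then $\dot x\le-L_{\mathcal U}x$ on $\mathcal U$. So $Z(\mathcal C)$ bounds $\int_0^\infty\sum_{i\in\mathcal U}x_i\,dt$ from every initial state. Constraining $Z$ removes $\Gamma$ from the guarantee.

**Proposition 2.** *Let $\bar d=\max_id_i$, and let $\bar Z\ge1/\bar d$ be rational. For every instance of Problem 1 and every $\epsilon\in(0,1]$, one can find, in time polynomial in the input length and $1/\epsilon$, a suitable set with $Z(\mathcal C)<\bar Z$ whose cost is within a factor*

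$$(1+\epsilon)\big(4+8\lceil\log_2(\bar d\bar Z)\rceil\big)$$

*of the least cost of such a set. The factor is $O(\log n)$ when $\bar d\bar Z$ is polynomial in $n$.*

*Proof.* Let $L'=L-\mathbf 1\mathbf 1^\top/\bar Z$, which defines another instance of Problem 1. Every set suitable for $L'$ is suitable for $L$. For a set $\mathcal C\ne\mathcal V$ suitable for $L$, put $v=L_{\mathcal U}^{-1}\mathbf 1$ and $u=L_{\mathcal U}^{-\top}\mathbf 1$. Then

$$L'_{\mathcal U}v=L'^{\top}_{\mathcal U}u=\big(1-Z(\mathcal C)/\bar Z\big)\mathbf 1.$$

Since $v>0$, Section 1.2 shows that $\mathcal C$ is suitable for $L'$ exactly when $Z(\mathcal C)<\bar Z$. In that case all entries of $u$ and $v$ lie in $[1/\bar d,\bar Z]$. By Lemma 1, the condition number of $\mathcal C$ for $L'$ is at most $(\bar d\bar Z)^2$. Now apply Theorem 2 to $L'$. ∎

## 4. Limits of Efficient Selection

We now show that the logarithm in Theorem 2 is essentially necessary, assuming the Unique Games Conjecture [16].

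A *unique game* consists of a regular bipartite graph with sides $\mathcal X$ and $\mathcal Y$, and a permutation $\pi_{ay}$ of $\{1,\dots,R\}$ for each edge $(a,y)$. A labelling $\ell$ satisfies this edge if $\pi_{ay}(\ell(y))=\ell(a)$. We use the following equivalent form of the conjecture, due to Khot and Regev [17]; see also [10].

**Assumption 2** (Unique Games Conjecture). For every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish these cases:

* (Yes) Some labelling satisfies all edges incident to a set $\mathcal Y'\subseteq\mathcal Y$ with $|\mathcal Y'|\ge(1-\gamma)|\mathcal Y|$.
* (No) No labelling satisfies more than a fraction $\gamma$ of the edges.

The reduction follows the long-code pattern of [18]. It needs two ingredients specific to our problem. The first is a Markov chain that becomes acyclic when one rare state is removed, although its antisymmetric part is controlled by its symmetric part. The second is an inequality showing that removing a small set from the Gaussian analogue of this chain has little effect.

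### 4.1. A Chain with One Bottleneck

Let $k=2^r$ with $r\ge2$, and let $\Omega=\mathbb Z_k=\{0,\dots,k-1\}$. For $j=0,\dots,r-1$, the arcs of *level $j$* are the pairs $(s,s+2^j)$ with $2^j\mid s$. Each level is a cycle through $0$, and there are $2k-2$ arcs in all. Every arc that avoids $0$ goes from a smaller state to a larger one.

Let $(s,s')$ be a uniformly random arc. Its two ends have the same law $\mu$, with $\mu(0)=r/(2k-2)$. On $L^2(\mu)$, define

$$(Wg)(s)=\mathbb E[g(s')\mid s],\qquad X=I-W,\qquad A=I-\tfrac14X.$$

Thus $A$ is the chain that follows an arc with probability $1/4$ and otherwise stays put. Since $\|X\|\le2$, we have $A=e^{-H}$ with $H=\sum_{m\ge1}X^m/(m4^m)$.

**Lemma 5.** *For all nonzero $f,g\in L^2(\mu)$ of mean zero, $\langle f,Hf\rangle>0$ and*

$$|\langle f,Hg\rangle|\le K\sqrt{\langle f,Hf\rangle\langle g,Hg\rangle},\tag{8}$$

*where $K=2r+1$.*

*Proof.* Write $\Delta f=f(s')-f(s)$ and $\mathcal E(f)=\langle f,Xf\rangle=\frac12\mathbb E(\Delta f)^2$, which is positive. Put $\mathcal E=\sqrt{\mathcal E(f)\mathcal E(g)}$. Let $\sigma_j$ be the sum of $f(s)g(s')-f(s')g(s)$ over the arcs of level $j$. Splitting into symmetric and antisymmetric parts gives

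$$\langle f,Xg\rangle=\tfrac12\mathbb E[\Delta f\,\Delta g]-\frac1{2(2k-2)}\sum_{j=0}^{r-1}\sigma_j.$$

The top level is a cycle of length two, so $\sigma_{r-1}=0$. Each arc of level $j+1$ spans two consecutive arcs of level $j$, whose increments we denote by $\Delta_1$ and $\Delta_2$. Expanding shows that these three arcs contribute $\Delta_1f\,\Delta_2g-\Delta_2f\,\Delta_1g$ to $\sigma_j-\sigma_{j+1}$. By Cauchy–Schwarz, for every $i$,

$$|\sigma_i|\le\sum_{j=0}^{r-2}|\sigma_j-\sigma_{j+1}|\le2(2k-2)\mathcal E.$$

Hence $|\langle f,Xg\rangle|\le\mathcal E+(r-1)\mathcal E=r\mathcal E$.

Jensen's inequality gives $\|Xg\|^2\le2\mathcal E(g)$ and $\|X^*f\|^2\le2\mathcal E(f)$, with norms in $L^2(\mu)$. So $|\langle f,X^mg\rangle|\le2^{m-1}\mathcal E$ for $m\ge2$. These terms together contribute at most $\mathcal E/8$ in modulus to $\langle f,Hg\rangle$. Therefore $\langle f,Hf\rangle\ge\mathcal E(f)/8$ and $|\langle f,Hg\rangle|\le(2r+1)\mathcal E/8$. ∎

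### 4.2. A Gaussian Inequality

Let $H$ be a real square matrix whose symmetric part $\Sigma$ is positive definite. With $z'$ a standard Gaussian vector, define the Ornstein–Uhlenbeck semigroup

$$(P^H_tG)(z)=\mathbb E\,G\big(e^{-tH^\top}z+(I-e^{-tH^\top}e^{-tH})^{1/2}z'\big).$$

It preserves the standard Gaussian measure, and its adjoint is $P_t^{H^\top}$. Gaussian integration by parts shows that its generator $\mathcal L_H$ satisfies

$$\mathbb E[F\,\mathcal L_HG]=-\mathbb E[\nabla F^\top H\nabla G].\tag{9}$$

Condition (8) is known as a *sector condition*. We combine it with semigroup interpolation, in the style of [19].

**Lemma 6.** *Suppose $H$ satisfies (8) for the Euclidean inner product, and let $\beta=1+(1+K)^2/2$. For all bounded measurable $F,G\ge0$ on Gaussian space,*

$$\mathbb E[F\,P_1^HG]\ge\big(\mathbb E\min\{1,FG\}\big)^\beta.$$

*Proof.* Both sides are continuous under bounded $L^2$ approximation. So assume that $F$ and $G$ are smooth, have bounded derivatives, and are bounded away from zero. Let $\nu$ be a bounded probability density with the same properties. Put

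$$\nu_t=P_t^\Sigma\nu,\qquad G_t=P_t^HG,\qquad F_t=P_t^{H^\top}F,\qquad \operatorname{Ent}(\nu)=\mathbb E[\nu\ln\nu]\ge0.$$

Let $\xi=\nabla\ln G_t$ and $\zeta=\nabla\ln\nu_t$. By (9), then (8) and completion of the square,

$$\begin{aligned}\frac d{dt}\mathbb E[\nu_t\ln G_t]&=\mathbb E\big[\nu_t\big(\xi^\top\Sigma\xi-\zeta^\top(\Sigma+H)\xi\big)\big]\\&\ge-\frac{(1+K)^2}4\,\mathbb E[\nu_t\,\zeta^\top\Sigma\zeta]=\frac{(1+K)^2}4\,\frac d{dt}\operatorname{Ent}(\nu_t).\end{aligned}$$

The last equality also shows that $\operatorname{Ent}(\nu_t)$ is nonincreasing. Integrating gives

$$\mathbb E[\nu_{1/2}\ln G_{1/2}]\ge\mathbb E[\nu\ln G]-\tfrac14(1+K)^2\operatorname{Ent}(\nu).$$

The same bound holds for $F$, because $H^\top$ also satisfies (8). Now $\mathbb E[FP_1^HG]=\mathbb E[F_{1/2}G_{1/2}]$, so Jensen's inequality yields

$$\ln\mathbb E[FP_1^HG]\ge\mathbb E\Big[\nu_{1/2}\ln\frac{F_{1/2}G_{1/2}}{\nu_{1/2}}\Big]\ge\mathbb E\Big[\nu\ln\frac{FG}\nu\Big]-(\beta-1)\operatorname{Ent}(\nu).$$

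By approximation, the inequality between the outer terms also holds for $\nu=h/\mathbb Eh$, where $h=\min\{1,FG\}$. For this density, $FG/\nu\ge\mathbb Eh$ and $\operatorname{Ent}(\nu)\le-\ln\mathbb Eh$. The right-hand side is then at least $\beta\ln\mathbb Eh$. ∎

We transfer this inequality to $(\Omega^R,\mu^R)$. Fix an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{k-1}$ of $L^2(\mu)$, and expand

$$F(\omega)=\sum_\sigma F_\sigma\prod_{l=1}^R\chi_{\sigma_l}(\omega_l).$$

Let $|\sigma|$ be the number of nonzero entries of the multi-index $\sigma$. We use three standard constructions:

* The *degree-$d$ influence* of coordinate $l$ is $\operatorname{Inf}_l^d(F)=\sum_{\sigma_l\ne0,\,|\sigma|\le d}F_\sigma^2$.
* For $0<\lambda<1$, the Markov operator $U_\lambda$ multiplies $F_\sigma$ by $\lambda^{|\sigma|}$.
* The function $\widehat F$ is obtained by replacing the variables $\chi_s(\omega_l)$, $s\ge1$, with independent standard Gaussians. This map is an $L^2$ isometry.

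The *invariance principle* ([20], in the vector form of [21, Section 3]) states the following. Fix $\mu$, $M$, $\lambda<1$, $\delta>0$ and a Lipschitz function $\Psi:\mathbb R^2\to\mathbb R$. Then there are $d$ and $\tau>0$, independent of $R$, such that

$$\big|\mathbb E\Psi(U_\lambda F,U_\lambda G)-\mathbb E\Psi(\widehat{U_\lambda F},\widehat{U_\lambda G})\big|\le\delta\tag{10}$$

whenever $F,G:\Omega^R\to[0,M]$ have all degree-$d$ influences at most $\tau$.

**Lemma 7.** *Fix $r$ and $M\ge1$, and let $\beta=1+2(r+1)^2$. There are $d$ and $\tau>0$, independent of $R$, with the following property. Suppose $F,G:\Omega^R\to[0,M]$ have all degree-$d$ influences at most $\tau$, and $FG\ge h^2$ for some $h:\Omega^R\to[0,1]$. Then*

$$\langle F,A^{\otimes R}G\rangle\ge(\mathbb Eh)^{2\beta}-\tfrac1{32}.$$

*Proof.* Fix a small $\delta>0$, and put $F'=U_\lambda F$ and $G'=U_\lambda G$. By Lemma 5, $A$ has norm $a_0<1$ on functions of mean zero. Hence

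$$|\langle F,A^{\otimes R}G\rangle-\langle F',A^{\otimes R}G'\rangle|\le M^2\sup_{j\ge0}a_0^j(1-\lambda^{2j})\le\delta$$

for some $\lambda<1$ independent of $R$. Cauchy–Schwarz gives $F'G'\ge(U_\lambda h)^2$, so $\mathbb E\min\{1,F'G'\}\ge(\mathbb Eh)^2$.

Let $\mathbf H$ be the direct sum of $R$ copies of the matrix of $H$ in the basis $\chi_1,\dots,\chi_{k-1}$. It satisfies (8) with $K=2r+1$. The operator $P_1^{\mathbf H}$ acts independently on the $R$ blocks, and it acts on the linear functions of one block by $e^{-H}=A$. Therefore

$$\langle F',A^{\otimes R}G'\rangle=\mathbb E[\widehat{F'}\,P_1^{\mathbf H}\widehat{G'}].$$

Write $[x]$ for the point of $[0,M]$ nearest to $x$. The function $x^2-(x-[x])^2$ is Lipschitz and equals $x^2$ on $[0,M]$. Applying (10) to it in each argument, and using the isometry, gives

$$\mathbb E(\widehat{F'}-[\widehat{F'}])^2\le\delta,\qquad \mathbb E(\widehat{G'}-[\widehat{G'}])^2\le\delta.$$

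Applying (10) to $\min\{1,[x][y]\}$ gives $\mathbb E\min\{1,[\widehat{F'}][\widehat{G'}]\}\ge(\mathbb Eh)^2-\delta$. Now apply Lemma 6 to $[\widehat{F'}]$ and $[\widehat{G'}]$. As $P_1^{\mathbf H}$ is an $L^2$ contraction, we obtain

$$\langle F,A^{\otimes R}G\rangle\ge(\mathbb Eh)^{2\beta}-\beta\delta-2M\sqrt\delta-\delta.$$

Choose $\delta$ so that the error is at most $1/32$. ∎

### 4.3. The Lower Bound

**Theorem 3.** *Under Assumption 2, there is an absolute constant $a_*>0$ such that the following holds for every sufficiently large fixed $\Gamma$. Given an instance of Problem 1 and a number $z$, it is NP-hard to distinguish these cases:*

1. *Some suitable set $\mathcal C^*$ has $\Gamma(\mathcal C^*)\le\Gamma$ and $c(\mathcal C^*)\le z$.*
2. *Every suitable set, whatever its condition number, costs more than $a_*z\log\Gamma/(\log\log\Gamma)^3$.*

*Proof.* Let $k=2^r$ be the largest power of two with $16^k\le\Gamma$. Put

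$$z=\frac rk,\qquad \beta=1+2(r+1)^2,\qquad z_1=\frac1{128\beta},\qquad \epsilon_0=\frac{4^{-k}}{14},\qquad M=\max\{1/\epsilon_0,1/z_1\}.$$

Take $d$ and $\tau$ from Lemma 7. Apply Assumption 2 with

$$\gamma<\min\Big\{\frac r{3k},\ \frac{\tau^2}{128\,dM^4}\Big\}.$$

The ratio $z_1/z$ has order $k/r^3$, which is the order of $\log\Gamma/(\log\log\Gamma)^3$. It therefore suffices to map Yes games to case 1, and No games to networks in which every suitable set costs more than $z_1$.

*The network.* Let $\mathcal V=\mathcal Y\times\Omega^R$, and give node $(y,\omega)$ the cost $\mu^R(\omega)/|\mathcal Y|$. Draw an ordered pair of nodes as follows.

* Choose $a\in\mathcal X$ uniformly, and choose two independent uniform neighbours $y,y'$ of $a$.
* Draw $\omega\sim\mu^R$, and obtain $\omega'$ by taking one independent step of $A$ in each coordinate.
* Output $(y,\omega\circ\pi_{ay})$ and $(y',\omega'\circ\pi_{ay'})$.

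Let $\Pi_{ij}$ be the probability of the pair $(i,j)$. Both marginals of $\Pi$ equal $c$. Define

$$D=\operatorname{diag}(c),\qquad B=\tfrac87\Pi+\epsilon_0cc^\top.$$

Then $B>0$ and $\rho(D^{-1}B)=8/7+\epsilon_0$, so Assumption 1 holds. Since $k$ and $R$ are constants, the construction takes polynomial time.

*Yes case.* For $i=(y,\omega)$, put $s(i)=\omega_{\ell(y)}$. Let $\mathcal U$ consist of the nodes with $y\in\mathcal Y'$ and $s(i)\ne0$. Its complement $\mathcal C^*$ costs at most $\gamma+\mu(0)\le z$. On $\mathcal U$, set

$$v_i=4^{-s(i)},\qquad u_i=4^{s(i)-k}.$$

Conditional on any $a,y,y'$ with $y,y'\in\mathcal Y'$, the two sampled nodes have $s$-values $\omega_{\ell(a)}$ and $\omega'_{\ell(a)}$. These form one step of $A$. Given the first value, the step stays put with probability $3/4$, and otherwise it increases the state or reaches $0$. Given the second value, the reversed step stays put with probability $3/4$, and otherwise it decreases the state. Since $\frac34+\frac14\cdot\frac14=\frac{13}{16}$,

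$$(\Pi_{\mathcal U}v)_i\le\tfrac{13}{16}c_iv_i,\qquad(\Pi_{\mathcal U}^\top u)_i\le\tfrac{13}{16}c_iu_i.$$

All entries of $u$ and $v$ lie in $(4^{-k},1)$. Hence $(L_{\mathcal U}v)_i\ge c_i(v_i/14-\epsilon_0)>0$, and likewise $L_{\mathcal U}^\top u>0$. By Lemma 1, $\mathcal C^*$ is suitable and $\Gamma(\mathcal C^*)\le16^k\le\Gamma$.

*No case.* Suppose, for a contradiction, that a suitable set $\mathcal C$ costs at most $z_1$. Choose $v>0$ on $\mathcal U$ with $L_{\mathcal U}v>0$. Extend it by zero and normalise it so that $c^\top v=1$. For $i\in\mathcal U$, this gives

$$v_i>\epsilon_0,\qquad(\Pi v)_i\le\tfrac78c_iv_i.$$

Let $\mathcal U'=\{i\in\mathcal U:v_i\le1/z_1\}$. By Markov's inequality, $c(\mathcal U')\ge1-2z_1$. On $\mathcal U'$ put $f=1/v$, $g=v$ and $h=1$, and let all three functions vanish elsewhere. Then $f$ and $g$ take values in $[0,M]$, and $f^\top\Pi g\le7/8$.

For $a\in\mathcal X$, let $F_a(\omega)$ be the average of $f(y,\omega\circ\pi_{ay})$ over the neighbours $y$ of $a$. Define $G_a$ and $h_a$ from $g$ and $h$ in the same way. Cauchy–Schwarz gives $F_aG_a\ge h_a^2$. Moreover,

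$$\mathbb E_a\langle F_a,A^{\otimes R}G_a\rangle=f^\top\Pi g\le\tfrac78,\qquad \mathbb E_a\mathbb Eh_a\ge1-2z_1.$$

Call $a$ *marked* if $F_a$ or $G_a$ has a degree-$d$ influence larger than $\tau$. Let $\varphi$ be the fraction of marked vertices. For unmarked $a$, Lemma 7 and Bernoulli's inequality give

$$\langle F_a,A^{\otimes R}G_a\rangle\ge1-2\beta(1-\mathbb Eh_a)-\tfrac1{32}.$$

For marked $a$, the inner product is nonnegative. Averaging yields $\frac78\ge1-\varphi-4\beta z_1-\frac1{32}$, so $\varphi\ge1/16$.

Label each marked $a$ with a coordinate $\ell(a)$ of influence larger than $\tau$. For $y\in\mathcal Y$, list the coordinates whose degree-$d$ influence on $f(y,\cdot)$ or $g(y,\cdot)$ is at least $\tau/2$. The degree-$d$ influences of each function sum to at most $dM^2$, so the list has at most $4dM^2/\tau$ entries.

An influence is a convex function of its argument, and here it is at most $M^2$. So for marked $a$, at least a fraction $\tau/(2M^2)$ of the neighbours $y$ have $\pi_{ay}^{-1}(\ell(a))$ in their list. Label each $y$ uniformly at random from its list, and assign any remaining labels arbitrarily. The expected fraction of satisfied edges is at least

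$$\frac1{16}\cdot\frac\tau{2M^2}\cdot\frac\tau{4dM^2}>\gamma.$$

This contradicts the No case. ∎

**Remark 2.** Suppose Assumption 2 holds and $\mathrm P\ne\mathrm{NP}$. By Theorems 2 and 3, the best polynomial-time guarantee that depends only on $\Gamma$ is $(\log\Gamma)^{1+o(1)}$. The lower bound uses non-uniform costs and keeps $\Gamma$ fixed as $n$ grows. It does not exclude bounds in terms of $n$ that are better when $\Gamma$ is very large, as happens for feedback vertex sets [8, 9]. △

## 5. Conclusion

On any weighted directed SIS network, a set of nodes whose adaptive gains eliminate the disease can be chosen in polynomial time. Its cost is within $O(1+\log\Gamma)$ of that of any suitable set with condition number $\Gamma$. Under the Unique Games Conjecture, this dependence is optimal up to a factor $O((\log\log\Gamma)^3)$.

Three questions remain open. The first is to close the gap between the two bounds. The second is whether a factor polylogarithmic in $n$ is possible with no restriction on $\Gamma$ or on outbreak size. The third is to make the algorithm fast in practice, since we have proved only a polynomial bound on its running time and have not implemented it.

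## References

[1] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, 1976.

[2] L. Walsh, M. Ye, B. D. O. Anderson and Z. Sun, "Decentralised adaptive-gain control for eliminating epidemic spreading on networks," arXiv:2305.16658, 2023.

[3] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie and G. J. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[4] P. Van Mieghem et al., "Decreasing the spectral radius of a graph by link removals," *Phys. Rev. E*, vol. 84, 2011.

[5] S. Saha, A. Adiga, B. A. Prakash and A. K. S. Vullikanti, "Approximation algorithms for reducing the spectral radius to control epidemic spread," arXiv:1501.06614, 2015.

[6] A. Clark, Q. Hou, L. Bushnell and R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," arXiv:1709.02212, 2017.

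[7] L. Avena, A. Gaudillière, I. Gurewitsch, A. Randriamandroso and A. Troiani, "Network node immunization: improving Netshield algorithm through random rooted forests," arXiv:2606.04131, 2026.

[8] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica*, vol. 15, 1995.

[9] G. Even, J. Naor, B. Schieber and M. Sudan, "Approximating minimum feedback sets and multicuts in directed graphs," *Algorithmica*, vol. 20, 1998.

[10] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory Comput.*, vol. 9, 2013.

[11] OpenAI, "Constant-factor hardness of directed feedback vertex set," preprint, github.com/openai/math, 2026.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. Academic Press, 1979.

[13] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

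[14] S. Arora, E. Hazan and S. Kale, "The multiplicative weights update method: a meta-algorithm and applications," *Theory Comput.*, vol. 8, 2012.

[15] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, "Determinantal processes and independence," *Probab. Surv.*, vol. 3, 2006.

[16] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. STOC*, 2002.

[17] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within $2-\varepsilon$," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[18] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, vol. 37, 2007.

[19] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[20] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

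[21] M. Isaksson and E. Mossel, "Maximally stable Gaussian partitions with discrete applications," *Israel J. Math.*, vol. 189, 2012.
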